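\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{parskip}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ext}{\mathrm{Ext}}

\title{The Lattices of Stable Extensions for\\ School Choice in Two Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the two-round model of Gajulapalli, Liu, Mai and Vazirani, a city computes a stable
matching and later admits more students by adding seats. It may neither move an admitted student
nor create a blocking pair. The possible outcomes are called stable extensions. We ask which
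lattices they form. For stable matchings with fixed capacities, the classical answer is the
finite distributive lattices.

We answer the question, up to taking sublattices, when no second-round applicant can use a seat
left vacant in the first round. This always holds if the applicants are the students left over
from the first round. A finite lattice embeds in the lattice of stable extensions of such an
instance if and only if it is semidistributive. If in addition all schools rank the students in
one common order, the lattices that embed are exactly the congruence uniform ones. Even in this
case it is NP-hard to approximate the number of stable extensions. With usable vacant seats,
semidistributivity can fail, but the stable extensions still form a lattice that contains no
diamond.
\end{abstract}

\section{Introduction}

Much of what is known about stable matchings rests on their order structure. When the capacities
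of the schools are fixed, the stable matchings, ordered by the preferences of the students, form a
distributive lattice \cite{Knu76,GI89}. Blair \cite{Bla84} showed that every finite distributive
lattice arises in this way. Distributivity is therefore the whole truth about this order.

Gajulapalli, Liu, Mai and Vazirani \cite{GLMV20} study a City that does not regard its capacities
as final. In round $\cR_1$ it computes a stable matching. In round $\cR_2$ it adds seats in order
to admit further students, while keeping the matching stable and leaving every admitted student
where she is. They call the result a \emph{stable extension}. They find extensions that are optimal
in several senses, show that other objectives are NP-hard, and give a procedure for listing the
extensions with polynomial delay.

Each extension comes with its own capacities, so the classical theory does not compare two of
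them. We ask what takes the place of distributivity, and whether Blair's theorem has a
counterpart. Our results are of three types. The first and the third concern \emph{saturated}
instances, in which no applicant of round $\cR_2$ can use a seat left vacant in round $\cR_1$.
\begin{enumerate}
\item \textbf{Characterizations.} The finite lattices that embed in the lattice of stable
extensions of a saturated instance are exactly those satisfying the two \emph{semidistributive}
laws
\begin{equation}\label{eq:sd}
x\vee y=x\vee z\ \Rightarrow\ x\vee(y\wedge z)=x\vee y,
\qquad
x\wedge y=x\wedge z\ \Rightarrow\ x\wedge(y\vee z)=x\wedge y .
\end{equation}
If the schools share one priority order, the class shrinks to the \emph{congruence uniform}
lattices, which are those built from a point by repeatedly doubling an interval.
\item \textbf{Vacant seats.} Without saturation the laws \eqref{eq:sd} can fail, but the stable
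extensions form a lattice with no diamond sublattice.
\item \textbf{Hardness.} Approximating the number of stable extensions is NP-hard, even for
saturated instances with one priority order.
\end{enumerate}

\subsection{The model and its justification}

We use the definition of a stable extension from \cite{GLMV20}. In Setting A1 of that paper, the
applicants of round $\cR_2$ are the students left unmatched in round $\cR_1$. Such an instance is
always saturated, since a left-over student and a vacant seat that she could use would block the
first matching. In Setting A2 new students arrive as well, and the instance is saturated whenever
round $\cR_1$ fills the schools. All our embedding and hardness constructions lie in Setting A1
and have unit capacities.

A common priority order is what results when schools have no priorities of their own and the City
draws a single lottery. For fixed capacities the order structure is then trivial, because there
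is only one stable matching. We show that once seats can be added, these instances already violate
every lattice identity that can be violated at all.

Blair's theorem is stated up to isomorphism, whereas ours are stated up to embedding. An embedding
theorem settles which laws hold, because identities and implications such as \eqref{eq:sd} pass to
sublattices. The statement up to isomorphism is false here: Example~\ref{ex:cube} gives a
distributive lattice that is not the full lattice of any saturated instance.

\subsection{Related work}

The closest result on matchings is that of Wu and Roth \cite{WR18}, who show that the matchings
without justified envy form a lattice. After the reduction in Lemma~\ref{lem:reduce}, the
existence of joins and meets for a saturated instance is a case of their theorem. To our
knowledge, neither the laws \eqref{eq:sd} nor any converse were known for these lattices. We
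describe matchings by cutoffs, as in \cite{AL16}, and by pairs of edge sets, in the spirit of
\cite{Fle03}.

Representation theorems are known for other solution concepts. En and Faenza \cite{EF25} show that
every finite lattice is a lattice of stable matchings when the agents have path-independent choice
functions, and Thomas \cite{Tho24} characterizes the lattices of priority-neutral matchings. In our
setting all agents have ordinary preference lists. Other work on changing markets has concentrated
on optimizing re-allocations \cite{BHN21,BEY22} or capacities \cite{BCLT22}.

In lattice theory, Adaricheva, Gorbunov and Tumanov \cite{AGT03} embed the finite lattices that
satisfy the first law in \eqref{eq:sd} into convex geometries. Reading, Speyer and Thomas
\cite{RST21} represent each finite semidistributive lattice by pairs of sets in an abstract
relational structure, and our labellings owe their form to that point of view. Geyer conjectured
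that every finite congruence uniform lattice embeds in a Tamari lattice. Santocanale and Wehrung
\cite{SW13} disproved this, and showed that the weak orders on permutations do not suffice either.
Tamari lattices are lattices of stable extensions under a single lottery
(Example~\ref{ex:tamari}). Theorem~\ref{thm:cu} thus gives a wider family for which Geyer's
statement is true.

Approximately counting stable matchings is equivalent to approximately counting independent sets
in bipartite graphs \cite{CGM12}, which is not known to be NP-hard. Our hardness proof follows the
familiar plan of encoding an optimization problem in the phases of bipartite gadgets
\cite{DFJ02,Sly10}.

\subsection{Overview of structural ideas}

Following \cite{GLMV20}, the \emph{barrier} of a school is the best student who would like to move
there. An extension can be recorded in two ways: by the part of each school's list that precedes
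its barrier, or by the part of each student's list that precedes her assignment. Meets intersect
the first record and joins intersect the second. It follows that each covering step of the lattice
admits a single barrier student, and this yields semidistributivity.

For the converse we start from a semidistributive lattice. Each school's list is made to climb a
chain from the bottom to a join-irreducible element, and each student's list descends a chain from
the top to a meet-irreducible element. Each step of a school needs a student who has completed her
descent, and each step of a student needs a school that has completed its climb. The two laws in
\eqref{eq:sd} supply these partners. The demands may be circular, which does no harm because the
conditions to be checked are local. For a congruence uniform lattice they can be met without
circularity, on a forest.

\section{Preliminaries}

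\subsection{Stable extensions for school choice}

There is a set $H$ of schools with capacities $c(h)$ and a set $S$ of students. Each participant
strictly ranks the other side together with the outside option $\emptyset$. A student and a school
form an \emph{acceptable pair} if each prefers the other to $\emptyset$. A \emph{matching} $M$
assigns each student to $\emptyset$ or, along an acceptable pair, to a school. The \emph{load} of a
school is the number of students assigned to it.

A student $t$ has \emph{justified envy} toward $s$ if $h=M(s)$ is a school, $t$ prefers $h$ to
$M(t)$, and $h$ prefers $t$ to $s$. A matching is \emph{envy-free} if nobody has justified envy.
It is \emph{stable} for $c$ if it is envy-free, no load exceeds its capacity, and there is no
acceptable pair $(s,h)$ such that $s$ prefers $h$ to $M(s)$ and the load of $h$ is below $c(h)$.

\begin{theorem}[see \cite{GI89,RS90}]\label{thm:classical}
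All matchings that are stable for given capacities have the same loads. From two of them, one
obtains another by giving every student the better of her two assignments, and another by giving
every student the worse.
\end{theorem}

An \emph{instance} consists of the above data, a stable matching $M$ from round $\cR_1$, and a set
$N$ of \emph{candidates}. Each candidate is either a student of $S$ left unmatched by $M$, or a new
student, who has her own list and is inserted into the schools' lists. The students in
$S\setminus N$ are \emph{fixed}. In Setting A1, $M$ is the student-optimal stable matching and $N$
is the set of students it leaves unmatched.

\begin{definition}
A \emph{stable extension} is a matching $M'$ of $S\cup N$ that agrees with $M$ on the fixed
students and is stable for the capacities $c'(h)=\max\{c(h),|M'^{-1}(h)|\}$. The set of stable
extensions is denoted $\Ext$. We write $M'\le M''$ if every student weakly prefers $M''$ to $M'$.
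\end{definition}

\begin{definition}
An instance is \emph{saturated} if no candidate forms an acceptable pair with a school whose load
in $M$ is below its capacity.
\end{definition}

An instance has a \emph{single lottery} if one order on the students induces every school's
ranking of its acceptable pairs. It is \emph{globally ranked} \cite{ALMO08} if one order on the
acceptable pairs induces every participant's ranking of them, as happens when everybody ranks by
distance. It is a \emph{forest instance} if the graph of acceptable pairs has no cycle.

\subsection{Semidistributive and congruence uniform lattices}

Unless stated otherwise, lattices are finite, with bottom $0$ and top $1$. An \emph{embedding} is
an injective map that preserves joins and meets. We write $x\lessdot y$, and call this a
\emph{cover}, if $x<y$ and nothing lies strictly between them. An element $p$ is
\emph{join-irreducible} if it covers exactly one element $p_*$. An element $q$ is
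\emph{meet-irreducible} if exactly one element $q^*$ covers it. A lattice is
\emph{semidistributive} if it satisfies \eqref{eq:sd}. A \emph{diamond} is a five-element
sublattice consisting of three incomparable elements, their common pairwise meet and their common
pairwise join.

The following facts are standard \cite{FJN95}. We include the short proofs.

\begin{lemma}\label{lem:sd}
A lattice is semidistributive if and only if, for every cover $x\lessdot y$, the elements
\[
j(x,y)=\min\{z: z\le y,\ z\not\le x\},\qquad m(x,y)=\max\{z: z\ge x,\ z\not\ge y\}
\]
exist, where $\min$ and $\max$ mean least and greatest. In that case:
\begin{enumerate}
\item $j(x,y)$ is join-irreducible and $m(x,y)$ is meet-irreducible;
\item distinct covers on a chain have distinct values of $j$ and distinct values of $m$;
\item $\kappa(p)=m(p_*,p)$ is a bijection from the join-irreducible elements to the
meet-irreducible elements, with inverse $q\mapsto j(q,q^*)$.
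\end{enumerate}
\end{lemma}

\begin{proof}
By duality it suffices to prove one half of each statement. The set defining $j(x,y)$ is
$\{z:x\vee z=y\}$. The first law makes it closed under meets, so it has a least element.
Conversely, suppose that $x\vee y=x\vee z=t$ and $x\vee(y\wedge z)\le w\lessdot t$. Then
$y,z\not\le w$, so $j(w,t)\le y\wedge z\le w$, a contradiction.

For (1), everything strictly below $j(x,y)$ is below $x$, so $j(x,y)$ is not the join of these
elements. For (2), if $x\lessdot y\le x'\lessdot y'$, then $j(x,y)\le x'$ and
$j(x',y')\not\le x'$. For (3), let $q=\kappa(p)$. Then $p\not\le q$, and $p\le q^*$ by the
maximality of $q$. Hence $j(q,q^*)\le p$. Equality holds because $p_*\le q$.
\end{proof}

Let $I=[u,v]$ be a nonempty interval of a lattice $\cL$. The \emph{doubling} $\cL[I]$ is the set
$(\cL\setminus I)\cup(I\times\{0,1\})$, with the natural projection $\pi$ onto $\cL$, ordered as
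follows:
\begin{equation}\label{eq:double}
x\le y\iff \pi(x)\le\pi(y),\ \text{and not both } x\in I\times\{1\} \text{ and }
y\in I\times\{0\}.
\end{equation}
This is again a lattice. A lattice is \emph{congruence uniform} if it arises from the one-element
lattice by a sequence of doublings. Such lattices are also called bounded in the sense of McKenzie.

\begin{theorem}[{\cite{Day77,Day79}, \cite[Chapter II]{FJN95}}]\label{thm:day}
Every sublattice of a congruence uniform lattice is congruence uniform. An identity that holds in
all congruence uniform lattices holds in all lattices, finite or infinite.
\end{theorem}

\section{Our Results for the Three Settings}

\subsection{Arbitrary priorities}

\begin{theorem}\label{thm:main}
The stable extensions of a saturated instance form a semidistributive lattice. Conversely, every
finite semidistributive lattice embeds in $\Ext$ for some instance of Setting A1 with unit
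capacities. If the lattice has $k$ join-irreducible elements, then $2k$ schools and $2k$ candidates
suffice.
\end{theorem}

\subsection{A single lottery}

\begin{theorem}\label{thm:cu}
For a finite lattice $\cL$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\cL$ is congruence uniform.
\item[(b)] $\cL$ embeds in $\Ext$ for a saturated forest instance.
\item[(c)] $\cL$ embeds in $\Ext$ for a saturated instance with a single lottery.
\item[(d)] $\cL$ embeds in $\Ext$ for a saturated, globally ranked instance.
\end{enumerate}
The instances can be taken in Setting A1 with unit capacities. If $\cL$ arises by $k$ doublings,
then $k$ schools and $k$ candidates suffice in (d).
\end{theorem}

Some finite semidistributive lattices are not congruence uniform \cite[Figure 5.5]{FJN95}, so the
two theorems describe different classes. Theorems~\ref{thm:day} and~\ref{thm:cu} also give the
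following.

\begin{corollary}
An identity that holds in $\Ext$ for all single-lottery instances of Setting A1 holds in all
lattices.
\end{corollary}

\subsection{Vacant seats}

\begin{theorem}\label{thm:vacant}
For every instance, saturated or not, $\Ext$ is a lattice that contains no diamond. There is an
unsaturated instance for which it is not semidistributive.
\end{theorem}

The hardness result is stated and proved in Section~\ref{sec:hard}.

\section{The Lattice for Arbitrary Priorities}

\subsection{Removing the first round}

A \emph{market} $G$ is a simple bipartite graph on students and schools in which every vertex has a
strict preference list of its edges, best first. There are no capacities. A matching $\mu$ of $G$
assigns each student to a neighbor or to $\emptyset$, which she likes least. Let $\cE(G)$ be the set
of envy-free matchings of $G$, ordered by the students' preferences. For any matching $\mu$, put
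\[
B(\mu)=\{\text{edges }(s,h): s\text{ prefers }h\text{ to }\mu(s)\}.
\]

An instance determines a market as follows. The \emph{fallback} $d(s)$ of a candidate $s$ is her
favorite among $\emptyset$ and the schools that prefer her to some student they hold in $M$. The
vertices of $G$ are the candidates and the schools. An acceptable pair $(s,h)$ is an edge if
\begin{itemize}
\item $s$ prefers $h$ to $d(s)$, and
\item $h$ prefers $s$ to every fixed student $t$ who prefers $h$ to $M(t)$.
\end{itemize}
The preferences are inherited. For a matching $\mu$ of $G$, let $\widehat\mu$ be the matching that
agrees with $M$ on fixed students and sends a candidate $s$ to $\mu(s)$, or to $d(s)$ if
$\mu(s)=\emptyset$. Let $\ell_\mu(h)$ be the load of $h$ in $\widehat\mu$.

\begin{lemma}\label{lem:reduce}
The map $\mu\mapsto\widehat\mu$ is an order isomorphism from
\begin{equation}\label{eq:ext}
\{\mu\in\cE(G):\ \ell_\mu(h)\ge c(h)\text{ for every school $h$ that has an edge in }B(\mu)\}
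\end{equation}
onto $\Ext$. For a saturated instance this set is all of $\cE(G)$. Every market arises from an
instance of Setting A1 with unit capacities.
\end{lemma}

\begin{proof}
The map is injective, and it preserves and reflects the order. We first show that it sends
$\cE(G)$ onto the set of envy-free matchings that agree with $M$ on the fixed students.

In such a matching $M'$, each candidate $s$ gets at least $d(s)$, since otherwise she has
justified envy toward a fixed student. If she gets a school $h$ better than $d(s)$, then $(s,h)$ is
an edge, since otherwise a fixed student has justified envy toward her. So $M'=\widehat\mu$ for a
matching $\mu$ of $G$. Justified envy in $\mu$ would be justified envy in $M'$, so $\mu\in\cE(G)$.

Conversely, let $\mu\in\cE(G)$, and suppose that in $\widehat\mu$ a student $t$ has justified envy
toward a student $s$ at $h$. The student $s$ is not fixed: this would contradict the stability of
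$M$ if $t$ is fixed, and the definition of $d(t)$ if $t$ is a candidate. Nor is $h=d(s)$, since
then $t$ would also have justified envy toward a fixed student at $h$. Hence $\mu(s)=h$ and $(s,h)$
is an edge. By the definition of edges, $t$ is a candidate and $(t,h)$ is an edge too. So $t$ has
justified envy in $\mu$, a contradiction.

For $\mu\in\cE(G)$, the matching $\widehat\mu$ therefore fails to be a stable extension exactly when
some acceptable pair $(s,h)$ has $\ell_\mu(h)<c(h)$ and $s$ prefers $h$ to $\widehat\mu(s)$. Such a
school is below capacity in $M$, so no fixed student acceptable to it wants to move there. Hence
$s$ is a candidate and $(s,h)$ is an edge in $B(\mu)$. Conversely, every edge $(s,h)\in B(\mu)$
with $\ell_\mu(h)<c(h)$ is such a pair. This proves \eqref{eq:ext}. In a saturated instance, every
school that has an edge is already full in $M$.

Finally, let $G$ be any market. Give each school one seat and an additional student, who is first
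on its list and accepts no other school. The only stable matching gives these students the seats.
The left-over students are those of $G$, all their fallbacks are $\emptyset$, and the resulting
market is $G$.
\end{proof}

Both passages, from instances to markets and back, preserve the properties of being a forest,
having a single lottery and being globally ranked. From now on we work with markets.

\subsection{Barriers and semidistributivity}

A \emph{cutoff set} is a set $X$ of edges consisting of a prefix of each school's list. Let $\mu_X$
assign each student along her best edge in $X$, or to $\emptyset$ if she has none. For a matching
$\mu$, let $A(\mu)$ be the largest cutoff set disjoint from $B(\mu)$. Thus $A(\mu)$ consists of the
edges that precede the barriers. The first edge of a school outside $A(\mu)$, if there is one, lies
in $B(\mu)$.

A matching $\mu$ is envy-free exactly when all the edges it uses lie in $A(\mu)$. In that case
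$\mu=\mu_{A(\mu)}$. Every cutoff set $X$ is disjoint from $B(\mu_X)$, so
\begin{equation}\label{eq:cut}
X\subseteq A(\mu_X)\qquad\text{and}\qquad\mu_X\in\cE(G).
\end{equation}

\begin{lemma}\label{lem:lattice}
For $\mu,\nu\in\cE(G)$, the conditions $\mu\le\nu$, $B(\mu)\supseteq B(\nu)$ and
$A(\mu)\subseteq A(\nu)$ are equivalent. The poset $\cE(G)$ is a lattice. Its join gives each
student the better of her two assignments, and
\[
B(\mu\vee\nu)=B(\mu)\cap B(\nu),\qquad A(\mu\wedge\nu)=A(\mu)\cap A(\nu).
\]
\end{lemma}

\begin{proof}
Each of the first two conditions implies the next by definition. The third implies the first
because $\mu_X$ increases with $X$. The matching $\mu_{A(\mu)\cup A(\nu)}$ is envy-free and gives
each student the better assignment, which proves the claims about joins. Let
$X=A(\mu)\cap A(\nu)$. Then $\mu_X\le\mu,\nu$, so $A(\mu_X)\subseteq X$, and equality holds by
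\eqref{eq:cut}. Every common lower bound $\lambda$ has $A(\lambda)\subseteq X$, so $\mu_X$ is the
meet.
\end{proof}

For an edge $e=(s,h)$, let $J_e=\mu_X$, where $X$ is the prefix of the list of $h$ that ends with
$e$. Let $K_e$ be the join of all $\mu\in\cE(G)$ with $e\in B(\mu)$; the empty matching is one of
these. By \eqref{eq:cut} and Lemma~\ref{lem:lattice}, every $\mu\in\cE(G)$ satisfies
\begin{equation}\label{eq:JK}
J_e\le\mu\iff e\in A(\mu),\qquad\qquad \mu\le K_e\iff e\in B(\mu).
\end{equation}

\begin{lemma}\label{lem:cover}
If $\mu\lessdot\nu$ in $\cE(G)$, then $\nu$ arises from $\mu$ by moving one student $s$ to a school
$h$ of which she is the barrier. For $e=(s,h)$ we have $j(\mu,\nu)=J_e$ and $m(\mu,\nu)=K_e$.
Consequently $\cE(G)$ is semidistributive, and $e\mapsto J_e$ is a bijection from the edges to its
join-irreducible elements.
\end{lemma}

\begin{proof}
Some school $h$ has a longer prefix in $A(\nu)$ than in $A(\mu)$. Let $e=(s,h)$ be its first edge
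outside $A(\mu)$, so that $e\in B(\mu)\cap A(\nu)$. The matching $\mu_{A(\mu)\cup\{e\}}$ is $\mu$
with $s$ moved to $h$. It is strictly above $\mu$ and at most $\nu$, so it equals $\nu$.

By \eqref{eq:JK}, $J_e\le\nu$ and $J_e\not\le\mu$. If $\lambda\le\nu$ and $\lambda\not\le\mu$, then
$\lambda\vee\mu=\nu$, which forces $\lambda(s)=h$. Hence $e\in A(\lambda)$ and $J_e\le\lambda$.
Next, an element $\lambda\ge\mu$ fails to be above $\nu$ exactly when $e\in B(\lambda)$, that is,
when $\lambda\le K_e$. Since $K_e\ge\mu$, it is the greatest such element. Semidistributivity now
follows from Lemma~\ref{lem:sd}.

A join-irreducible element $p$ equals $j(p_*,p)$, so it is some $J_e$. Conversely, if $J_e$ is the
join of some elements, then one of them uses $e$ and so equals $J_e$. Distinct edges give distinct
matchings $J_e$.
\end{proof}

\begin{example}\label{ex:tamari}
Take students and schools numbered $1,\dots,n$. Student $i$ has the list $(i,i+1,\dots,n)$ and
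school $h$ has the list $(h,h-1,\dots,1)$. This market has a single lottery. Let $f(i)$ be the
school of student $i$, with $f(i)=n+1$ if she is unmatched, and put $f(n+1)=n+1$. Then
$i\le f(i)$, and envy-freeness says that $i\le i'\le f(i)$ implies $f(i')\le f(i)$. By
\cite{HT72}, these functions form a Tamari lattice under the pointwise order. Tamari lattices are
self-dual, so $\cE(G)$ is a Tamari lattice. For $n=2$ it is the pentagon, which is not distributive.
\end{example}

\begin{example}\label{ex:cube}
Add a new top to the lattice of subsets of a three-element set. The result is distributive, but it
is not isomorphic to any $\cE(G)$. Indeed, it has four join-irreducible elements, so $G$ would have
four edges. Each of the three atoms matches one student, to a school that ranks her first. As the
atoms are incomparable, their three edges are vertex-disjoint. The top is $J_e$ for the fourth edge
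$e$, so it sends all three students to one school. But no school has more than two edges.
\end{example}

\subsection{Embedding a semidistributive lattice}

Let $\cL$ be a lattice, and attach to each edge $e$ of a market a label $(a_e,b_e)\in\cL^2$. Let
$a_e^-$ be the $a$-label of the edge just before $e$ on its \emph{school's} list, or $0$ if there
is none. Let $b_e^-$ be the $b$-label of the edge just before $e$ on its \emph{student's} list, or
$1$ if there is none.

\begin{definition}
The labels form an \emph{$\cL$-labelling} if every edge $e$ satisfies:
\begin{enumerate}
\item[(L1)] $a_e^-\le a_e$, \ $b_e\le b_e^-$, \ and $a_e\not\le b_e$;
\item[(L2)] if $x\ge a_e^-$, then $x\ge a_e$ or $x\le b_e$;
\item[(L3)] if $x\le b_e^-$, then $x\ge a_e$ or $x\le b_e$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:label}
If $G$ has an $\cL$-labelling in which every join-irreducible element of $\cL$ occurs as an
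$a$-label, then $\cL$ embeds in $\cE(G)$.
\end{lemma}

\begin{proof}
For $x\in\cL$ let $A_x=\{e:a_e\le x\}$ and $B_x=\{e:x\le b_e\}$. By (L1), $A_x$ is a cutoff set,
$B_x$ consists of a prefix of each student's list, and the two sets are disjoint. Put
$\varphi(x)=\mu_{A_x}$.

If $e$ is the first edge of a student outside $B_x$, then $x\le b_e^-$, so $e\in A_x$ by (L3).
Thus $\varphi(x)$ assigns her along $e$. If she has no edge outside $B_x$, she is unmatched. Hence
$B(\varphi(x))=B_x$. Similarly, (L2) shows that the first edge of a school outside $A_x$ lies in
$B_x$. Hence $A(\varphi(x))=A_x$.

Since $B_{x\vee y}=B_x\cap B_y$ and $A_{x\wedge y}=A_x\cap A_y$, Lemma~\ref{lem:lattice} shows that
$\varphi$ preserves joins and meets. The set $A_x$ determines the join-irreducible elements below
$x$, and $x$ is their join. So $\varphi$ is injective.
\end{proof}

When $\cL$ is semidistributive, the following two kinds of edges satisfy (L1)--(L3).
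\begin{itemize}
\item A \emph{climbing edge} has $a_e^-\lessdot a_e$ and $b_e^-=b_e=m(a_e^-,a_e)$. Here (L1) and
(L2) follow from the definition of $m$, and (L3) is trivial.
\item A \emph{descending edge} has $b_e\lessdot b_e^-$ and $a_e^-=a_e=j(b_e,b_e^-)$. Here (L1) and
(L3) follow from the definition of $j$, and (L2) is trivial.
\end{itemize}
Figure~\ref{fig:market} assembles a market from such edges.

\begin{figure}[htbp]
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\textsc{Market}$(\cL)$:\\
\textbf{Input:} A semidistributive lattice $\cL$.\\
\textbf{Output:} A market with an $\cL$-labelling. The index $i$ ranges over
$\mathbb{Z}/2\mathbb{Z}$.
\begin{enumerate}
\item Create a school $h(p,i)$ for each join-irreducible $p$, and a student $s(q,i)$ for each
meet-irreducible $q$.
\item Join $h(p,i)$ to $s(\kappa(p),i)$ by a \emph{central} edge with label $(p,\kappa(p))$.
\item For each $p$, fix a chain $0=x_0\lessdot\dots\lessdot x_d=p$. For $1\le r<d$, join $h(p,i)$
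to $s(m(x_{r-1},x_r),\,i+1)$, with label $(x_r,\ m(x_{r-1},x_r))$.
\item For each $q$, fix a chain $1=y_0\gtrdot\dots\gtrdot y_{d'}=q$. For $1\le r<d'$, join $s(q,i)$
to $h(j(y_r,y_{r-1}),\,i)$, with label $(j(y_r,y_{r-1}),\ y_r)$.
\item A school lists its edges from Step 3 by increasing $r$, then its central edge, and then its
edges from Step 4 in any order.
\item A student lists her edges from Step 4 by increasing $r$, then her central edge, and then her
edges from Step 3 in any order.
\end{enumerate}
\end{minipage}}
\caption{A market whose envy-free matchings contain a copy of $\cL$.}
\label{fig:market}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first assertion follows from Lemmas~\ref{lem:reduce} and~\ref{lem:cover}. For the converse,
let $G$ be the market of Figure~\ref{fig:market}. By Lemma~\ref{lem:sd}(3), it has $2k$ schools and
$2k$ students, and each vertex has exactly one central edge.

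No pair is joined twice. The edges of Step 3 join vertices with different indices, and those at one
school lead to distinct students by Lemma~\ref{lem:sd}(2). All other edges join vertices with equal
indices. Those at $s(q,i)$ lead to the schools $h(j(y_r,y_{r-1}),i)$ for $1\le r\le d'$, where
$r=d'$ gives the central edge. These schools are distinct for the same reason.

The $a$-labels along the list of $h(p,i)$ are $x_1,\dots,x_d=p$, followed by repetitions of $p$.
The $b$-labels along the list of $s(q,i)$ are $y_1,\dots,y_{d'}=q$, followed by repetitions of $q$.
So the edges of Step 3 are climbing edges and those of Step 4 are descending edges. A central edge
$e$ with label $(p,q)$ has $a_e^-=p_*$ and $b_e^-=q^*$. It satisfies (L1) and (L2) because
$q=m(p_*,p)$, and (L3) because $p=j(q,q^*)$.

Every join-irreducible element is the $a$-label of a central edge. Lemma~\ref{lem:label} embeds
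$\cL$ in $\cE(G)$, and Lemma~\ref{lem:reduce} turns $G$ into the required instance.
\end{proof}

\section{The Lattice for a Single Lottery}

We first determine what happens when a student and a school add each other at the ends of their
lists.

\begin{lemma}\label{lem:append}
Let $e=(s,h)$ be last on the lists of both $s$ and $h$ in $G$, and let $G'=G-e$. Then $\cE(G)$ is
isomorphic to a doubling of $\cE(G')$.
\end{lemma}

\begin{proof}
Let $I$ be the set of $\mu\in\cE(G')$ such that $\mu(s)=\emptyset$ and $h$ has no edge in $B(\mu)$,
computed in $G'$. By \eqref{eq:JK}, $I=[J_f,K_g]$, where $f$ and $g$ are the last edges of $h$ and
of $s$ in $G'$. If $f$ does not exist, read $J_f$ as the bottom; if $g$ does not exist, read $K_g$
as the top. The interval is nonempty because $J_f$ leaves $s$ unmatched.

A matching that avoids $e$ is envy-free in $G$ exactly when it is envy-free in $G'$, because $s$ is
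last on the list of $h$. A matching that uses $e$ has the form $\mu^+$, obtained from a matching
$\mu$ of $G'$ with $\mu(s)=\emptyset$ by sending $s$ to $h$. Student $s$ still prefers all her
other schools to her assignment, and any other student who wants to move to $h$ now has justified
envy toward her. So $\mu^+$ is envy-free exactly when $\mu\in I$.

For $\mu\in I$, identify $\mu$ with $(\mu,0)$ and $\mu^+$ with $(\mu,1)$. In $\cE(G)$ we have
$\lambda\le\nu$ exactly when $\pi(\lambda)\le\pi(\nu)$ and not both $\lambda(s)=h$ and
$\nu(s)=\emptyset$. If $\pi(\lambda)\le\pi(\nu)$ and $\lambda(s)=h$, then $\pi(\nu)\ge J_f$, so
$\nu(s)=\emptyset$ is equivalent to $\nu\in I\times\{0\}$. This is the order \eqref{eq:double}.
\end{proof}

\begin{lemma}\label{lem:forest}
Let $\cL$ arise from the one-element lattice by $k$ doublings. Then $\cL$ embeds in $\cE(G)$ for a
forest market $G$. It also embeds in $\cE(G)$ for a globally ranked market $G$ with $k$ students
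and $k$ schools.
\end{lemma}

\begin{proof}
By induction on $k$ we build an $\cL$-labelled forest market with the following property.
\begin{quote}
$(*)$ Every join-irreducible element is the $a$-label of the last edge of some school, and every
meet-irreducible element is the $b$-label of the last edge of some student.
\end{quote}
Lemma~\ref{lem:label} then gives the embedding. For $k=0$ take the empty market. Suppose that $G$
has been built for $\cL$, and consider $\cL[I]$ with $I=[u,v]$. Since $\cL$ embeds in $\cE(G)$, it
is semidistributive.

\emph{Reaching the ends of the interval.} Fix chains $0=x_0\lessdot\dots\lessdot x_d=u$ and
$1=y_0\gtrdot\dots\gtrdot y_{d'}=v$. Take $d+d'+1$ disjoint copies of $G$, a new school $h$ and a
new student $s$. Each new edge below is appended to the lists of both its ends.
\begin{itemize}
\item For $r=1,\dots,d$, join $h$ to a student in copy $r$ whose last $b$-label is
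$m(x_{r-1},x_r)$. Use the label $(x_r,\ m(x_{r-1},x_r))$.
\item For $r=1,\dots,d'$, join $s$ to a school in copy $d+r$ whose last $a$-label is
$j(y_r,y_{r-1})$. Use the label $(j(y_r,y_{r-1}),\ y_r)$.
\end{itemize}
These are climbing and descending edges, so we still have an $\cL$-labelling.

\emph{Lifting the labels.} For $z\in\cL$, let $\underline z$ and $\overline z$ be its least and
greatest preimages under $\pi:\cL[I]\to\cL$. By \eqref{eq:double},
\begin{equation}\label{eq:adjoint}
\underline z\le x\iff z\le\pi(x),\qquad\qquad x\le\overline z\iff\pi(x)\le z.
\end{equation}
Replace each label $(a,b)$ by $(\underline a,\overline b)$. By \eqref{eq:adjoint}, the result is an
$\cL[I]$-labelling.

\emph{The last edge.} Append the edge $e=(s,h)$ with $a_e=(u,1)$ and $b_e=(v,0)$. Then
$a_e^-=(u,0)$ and $b_e^-=(v,1)$, also when $d=0$ or $d'=0$. So (L1) holds. Let $x\ge(u,0)$. If
$x\in I\times\{0\}$ then $x\le(v,0)$, and otherwise $x\ge(u,1)$. This is (L2), and (L3) is dual.
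The graph is a forest because each copy of $G$ meets at most one new edge.

To check $(*)$, let $x$ be join-irreducible in $\cL[I]$. If $x=(z,1)$, then $x=(z,0)\vee(u,1)$, so
$x=(u,1)$, which is the last $a$-label of $h$. Otherwise $x=\underline z$ for some $z\in\cL$. The
map $z\mapsto\underline z$ is injective, and by \eqref{eq:adjoint} it preserves joins and the
bottom. So $z$ is join-irreducible, and a suitable school exists in the untouched copy of $G$.
Meet-irreducible elements are handled dually. This completes the induction.

For the second assertion, run the same induction with a single copy of $G$ in all roles. The new
edges at $h$, and those at $s$, have distinct other ends by Lemma~\ref{lem:sd}(2). Appending them
changes neither the last $b$-label of an old student nor the last $a$-label of an old school, so
$(*)$ follows as before. Each doubling adds one student and one school, and the order in which the
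edges are created is a global ranking.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cu}]
By Lemma~\ref{lem:reduce} we may argue with markets. Lemma~\ref{lem:forest} gives
(a)$\Rightarrow$(b) and the size bound.

For (b)$\Rightarrow$(c), root each tree and visit the schools by increasing depth. Each school
shares at most one student, its parent, with the schools visited before it. So its list can be
merged into the order on students built so far, and the market has a single lottery.

For (c)$\Rightarrow$(d), order the edges by the lottery positions of their students, and order the
edges of one student by her own preferences.

For (d)$\Rightarrow$(a), insert the edges one at a time in the order of the global ranking. A
market without edges has exactly one matching. By Lemma~\ref{lem:append}, $\cE(G)$ is congruence
uniform, and by Theorem~\ref{thm:day} so are its sublattices.
\end{proof}

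\section{The Lattice with Vacant Seats}

\begin{example}\label{ex:vacant}
Schools $h_1,h_2$ have one seat each, and both seats are vacant after round $\cR_1$. Schools
$g_1,g_2$ are filled with students whom they rank first and who accept no other school. Four new
students arrive. The lists are
\[
\begin{array}{llll}
s_1:(h_1,h_2), & s_2:(h_2,h_1), & t_1:(g_1,h_1), & t_2:(g_2,h_2),\\
h_1:(t_1,s_2,s_1), & h_2:(t_2,s_1,s_2), &&
\end{array}
\]
and $g_i$ accepts $t_i$. We record a matching by the schools of $(s_1,s_2,t_1,t_2)$. The following
are stable extensions:
\[
\tau=(h_1,h_2,g_1,g_2),\quad x=(h_2,h_1,g_1,g_2),\quad
y=(h_2,h_2,h_1,g_2),\quad z=(h_1,h_1,g_1,h_2).
\]
Apart from $\tau$, the only matching above both $x$ and $y$ is $(h_2,h_2,g_1,g_2)$. It is not
stable, because $s_1$ wants the vacant seat at $h_1$. So $x\vee y=\tau$, and symmetrically
$x\vee z=\tau$. But every common lower bound of $y$ and $z$ is at most $(h_2,h_1,h_1,h_2)$, and
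hence at most $x$. The first law in \eqref{eq:sd} fails.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:vacant}]
The second assertion is Example~\ref{ex:vacant}. For the first, identify $\Ext$ with the set
\eqref{eq:ext}. We use the following observation about $\lambda\le\mu$ in $\cE(G)$.
\begin{quote}
$(\dagger)$ If every edge at $h$ used by $\mu$ lies in $A(\lambda)$, then
$\ell_\lambda(h)\ge\ell_\mu(h)$.
\end{quote}
Indeed, $\lambda$ uses all these edges. Moreover, every candidate with $\mu(s)=\emptyset$ also has
$\lambda(s)=\emptyset$, and so stays at her fallback.

\emph{Lattice.} Let $\mu,\nu\in\Ext$ have meet $\lambda$ in $\cE(G)$, and let $h$ have an edge in
$B(\lambda)$. We may assume that $A(\lambda)$ and $A(\mu)$ agree at $h$. This prefix is not the
whole list, so $h$ has an edge in $B(\mu)$. By $(\dagger)$,
$\ell_\lambda(h)\ge\ell_\mu(h)\ge c(h)$. Thus $\Ext$ is closed under the meets of $\cE(G)$. It also
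contains the top of $\cE(G)$, where $B$ is empty. So it is a lattice.

\emph{No diamond.} Suppose that $\mu_1,\mu_2,\mu_3$ form a diamond in $\Ext$ with bottom $\beta$
and top $\tau$. We claim that $\ell_\lambda(h)\ge\ell_\tau(h)$ for every school $h$ and every
$\lambda$ in the diamond. By $(\dagger)$ we may assume that $\tau$ uses an edge at $h$, and that the
last such edge $e=(s,h)$ is not in $A(\lambda)$. Then $h$ has an edge in $B(\lambda)$, so
$\ell_\lambda(h)\ge c(h)$. It remains to exclude the case $\ell_\tau(h)>c(h)$.

In that case, obtain $X$ from $A(\tau)$ by deleting $e$ and all later edges of $h$. The matching
$\mu_X$ differs from $\tau$ only in that $s$ moves down her list. Only the load of $h$ falls, and it
stays at least $c(h)$. Any edge of $B(\mu_X)\setminus B(\tau)$ other than $e$ has the form $(s,h')$
with $h'\ne h$. It lies outside $X$ and hence outside $A(\tau)$, so $h'$ already has an edge in
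$B(\tau)$. Therefore $\mu_X\in\Ext$.

Since $\beta\le\lambda$, we have $e\notin A(\beta)$. By Lemma~\ref{lem:lattice}, at least two of the
sets $A(\mu_i)$ omit $e$, and these sets are contained in $X$. So two of the $\mu_i$ lie below
$\mu_X<\tau$, although their join is $\tau$. This contradiction proves the claim.

Every student matched in $\widehat\lambda$ is matched in $\widehat\tau$. Summing the claim over $h$
therefore shows that all five extensions have the same loads, and so are stable for the same
capacities. By Theorem~\ref{thm:classical}, the student-wise best and worst of any two of them are
stable extensions. These must be their join and meet in $\Ext$. Student-wise operations are
distributive and the diamond is not, a contradiction.
\end{proof}

\section{NP-Hardness of Approximate Counting}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Consider instances of Setting A1 with unit capacities and a single lottery, and let $P$ be the
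number of participants. It is NP-hard to approximate $|\Ext|$ within a factor $2^{P^{1/9}}$. Unless
$\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples from $\Ext$ within total variation
distance $1/2$ of the uniform distribution.
\end{theorem}

We count through a bijection. A set $Q$ of vertex-disjoint edges of a market is \emph{internally
stable} if no edge \emph{blocks} it, that is, no edge joins two vertices covered by $Q$ that prefer
each other to their partners in $Q$. The next lemma is a concrete form of the canonical join
representation in a semidistributive lattice \cite{Bar19}.

\begin{lemma}\label{lem:internal}
For $\mu\in\cE(G)$, let $Q(\mu)$ pair each nonempty school with the least preferred student assigned
to it. Then $\mu\mapsto Q(\mu)$ is a bijection from $\cE(G)$ to the internally stable sets.
\end{lemma}

\begin{proof}
An edge blocking $Q(\mu)$ would give justified envy in $\mu$. Given an internally stable set $Q$,
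let $X(Q)$ be the union of the prefixes of school lists that end with edges of $Q$. If
$(s,h)\in Q$, then a better edge of $s$ in $X(Q)$ would block $Q$. So $\mu_{X(Q)}$ uses every edge
of $Q$, and $Q(\mu_{X(Q)})=Q$. In the other direction, $X(Q(\mu))$ contains the edges used by $\mu$
and is contained in $A(\mu)$, so $\mu_{X(Q(\mu))}=\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from \textsc{Max-Cut} on a simple graph with vertex set $V$, where $|V|=n\ge2$. Let $C$ be
the size of a maximum cut, and put
\[
K=8n,\qquad R=Kn,\qquad w=2(R+2)nR.
\]
The market has three parts.
\begin{enumerate}
\item Each $v\in V$ has $R$ \emph{core} students and $R$ \emph{core} schools, joined completely
to each other.
\item Each ordered pair $(u,v)$ of adjacent vertices has $K$ \emph{gadgets}. A gadget has a new
student $s$, a new school $g$, the \emph{gadget edge} $(s,g)$, and two \emph{links} $(s,h)$ and
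$(t,g)$. Here $h$ is a core school of $u$ and $t$ is a core student of $v$. Both $s$ and $g$ prefer
their link to the gadget edge. Since $R=Kn$, we can arrange that each core vertex has at most one
link.
\item Each core vertex has $w$ \emph{private} edges, leading to new vertices of degree one.
\end{enumerate}
A core vertex lists its core edges, then its link, and then its private edges. Order the students
with the core students first, the gadget students next and the private students last, and let all
schools follow this order. The market then has a single lottery. Preferences not yet specified are
arbitrary.

Lemma~\ref{lem:reduce} gives an instance with $P=O(nRw)=O(n^8)$. By Lemma~\ref{lem:internal},
$Z=|\Ext|$ is the number of internally stable sets. For $T\subseteq V$, say that a gadget for
$(u,v)$ \emph{crosses} $T$ if $u\in T$ and $v\notin T$. There are $K\cdot\mathrm{cut}(T)$ crossing
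gadgets. The \emph{active} vertices for $T$ are the core students of the vertices in $T$ and the
core schools of the vertices outside $T$. There are $nR$ of them.

\emph{Lower bound.} Take a maximum cut $T$. Choose a private edge at each active vertex, and any
subset of the gadget edges of the crossing gadgets. No further edge joins two covered vertices, so
this set is internally stable. Hence $Z\ge w^{nR}2^{KC}$.

\emph{Upper bound.} Let $Q$ be internally stable. Call a core vertex \emph{outward} if $Q$ covers
it by a link or a private edge. No $v\in V$ has both an outward student and an outward school,
since the core edge between them would block $Q$. Let $T(Q)$ be the set of $v$ with no outward
school. All outward vertices are active for $T(Q)$, and every core edge has an active end. So every
edge of $Q$ other than a gadget edge meets an active vertex.

An active vertex either uses one of its $w$ private edges or is in one of at most $R+2$ other
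states: it uses a core edge, uses its link, or is uncovered. Suppose that $Q$ contains the gadget
edge of a gadget that does not cross $T(Q)$. One of the links of that gadget ends at an active
vertex. This vertex does not use a private edge, since otherwise the link would block $Q$. Each
active vertex has at most one link, so these gadget edges can be recorded by one extra bit at each
active vertex that does not use a private edge. Therefore the number of $Q$ with $T(Q)=T$ is at
most
\begin{equation}\label{eq:count}
2^{K\cdot\mathrm{cut}(T)}\bigl(w+2(R+2)\bigr)^{nR}
=2^{K\cdot\mathrm{cut}(T)}\,w^{nR}\Bigl(1+\frac1{nR}\Bigr)^{nR}
\le 4\cdot 2^{K\cdot\mathrm{cut}(T)}\,w^{nR}.
\end{equation}

Summing over $T$ and using the lower bound gives
\[
KC\ \le\ \log_2 Z-nR\log_2 w\ \le\ KC+n+2 .
\]
Since $K=8n$, an estimate of $Z$ within a factor $2^n$ determines $C$. For large $n$ we have
$P^{1/9}\le n$, which proves the first assertion.

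By \eqref{eq:count} and the lower bound, the fraction of internally stable sets $Q$ for which
$T(Q)$ is not a maximum cut is at most $2^{n+2-K}<1/4$. A sampler as in the statement would
therefore find a maximum cut with probability at least $1/4$.
\end{proof}

\section{Discussion}

For unsaturated instances we have excluded the diamond, but we have not characterized the lattices
that embed. The same question can be asked when the City limits the number of extra seats at each
school, which leads to the full lattices of Wu and Roth \cite{WR18}. Our single-lottery instances
can be exponentially large or larger in the number of doublings, whereas the globally ranked ones
have linearly many participants. Do single-lottery instances of polynomial size always suffice?

\end{document}
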